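\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Optimal solution time for vertex-cover backtracking with stable or
degree-based heuristics on random graphs of large connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to leading order in the connectivity $c$, how far a broad class
of heuristics and bounds can reduce the typical time that backtracking needs to
find a vertex cover of a random graph. Suppose that a fraction $\beta\log c/c$
of the $N$ vertices must stay uncovered, where $1<\beta\le2$. The optimal time
is then $\exp\{[(\beta-1)^2/2+o_c(1)]N\log^2c/c\}$, and a greedy rule attains
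it. The class consists of depth-first algorithms whose first descent is stable
under the addition of one edge or is guided by vertex degrees, and whose bound
is coarse in a sense that includes linear programming and the Lov\'asz theta
function. Later branching decisions are arbitrary. The main step shows that, for
$0<a<1$, no stable rule can select $Nc^{-a}$ vertices which contain an
independent set larger than $(2-a+o_c(1))N\log c/c$. This value is sharp. For
degree-guided searches, the same time exponent also bounds the expected total
work under restarts and heuristic pruning.
\end{abstract}

A typical-case theory of complexity should say where random problems become
hard, and also how hard they become. For backtracking algorithms, Cocco and
Monasson \cite{CM} and Weigt and Hartmann \cite{WH} found the mechanism that
sets the running time on solvable instances. The first descent into the search
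tree produces a subproblem without solutions, and the time is spent on refuting
this subproblem. Weigt and Hartmann calculated the resulting exponent for one
vertex-cover algorithm. They pointed to better heuristics and better bounds as
the two ways of lowering it, and noted that their calculation requires a vertex
order independent of the graph. This leaves the question of how small the
exponent can be made.

Rigorous work has treated parts of this question. Exponential lower bounds for
refutations on sparse random graphs go back to Chv\'atal \cite{Ch}; see
\cite{BIS} for resolution and \cite{Pi,At} for dense graphs. For certain
specific heuristics, exponential backtracking on solvable instances of
satisfiability and coloring was studied in \cite{ABM,JM}, without matching upper
bounds. Overlap-gap arguments \cite{GS,RV,We,HS} show that local and low-degree
algorithms cannot find independent sets of more than about half the maximum
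size. These arguments need the solution itself to depend stably on the graph.
They do not apply directly to a heuristic followed by exhaustive search, and
they do not give a time exponent. The closest quantitative result is that of
Gamarnik, K{\i}z{\i}lda\u{g} and Warnke \cite{GKW}. They bound the success
probability of online algorithms, for a wide range of densities and with some
look-ahead. Their exponent has the constant $(\beta-1)^2/64$ where ours has
$(\beta-1)^2/2$.

In this letter we find the optimal exponent throughout the hard coverable phase,
at large connectivity, for the class of algorithms described below. To our
knowledge, matching bounds in this phase were not known for any class of
graph-dependent heuristics. The main new ingredient is Theorem~\ref{stable},
which locates the latest point at which a stable first descent can still be
completed to a solution.

\head{The decision problem}
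Let $G$ be the random graph on a set $V$ of $N$ vertices with edge probability
$p=c/N$. A cover with $xN$ vertices exists if and only if $G$ has an independent
set of size $k=(1-x)N$. We write $e(S)$ and $\alpha(S)$ for the number of edges
and the independence number of the induced graph $G[S]$. The natural units are
\[
\ell=\log c,\qquad h=\frac{N\ell}{c},\qquad L=\ell h=ph^2=\frac{N\log^2c}{c},
\]
and we put $k=\beta h$. Frieze \cite{Fr} proved that
$\alpha(V)=(2+o_c(1))h$ with high probability. The coverable--uncoverable
transition therefore lies at $\beta=2+o_c(1)$.

Throughout, $N\to\infty$ at fixed $c$, and ``w.h.p.'' refers to this limit. The
symbol $o_c(1)$ denotes a term that vanishes when $c\to\infty$ afterwards. We
omit the rounding of quantities of order $N$, which changes exponents by $o(N)$.
Since $\sum_{i\le r}\binom ni\le z^{-r}e^{zn}$ for $0<z\le1$, the choice
$z=c^{a-1}$ gives
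\begin{equation}\label{count}
\#\{J\subset S:|J|\le th\}\le\exp\{[t(1-a)+\ell^{-2}]L\}
\qquad\text{if }|S|\le Nc^{-a},\ 0\le a\le1 .
\end{equation}

An algorithm can select its subproblems adaptively, so we need some estimates
that hold for all vertex sets at once. Put $N_\delta=Nc^{\delta-1}$.

\begin{lemma}\label{typ}
Fix $0<\delta<1/10$. For large $c$, w.h.p.\ the maximum degree is at most
$\log N$, we have $\alpha(V)<2h$, and every $S\subset V$ has the following
properties, where $d=p|S|$.
\begin{itemize}
\item[(a)] If $|S|\ge N_\delta$, then $2e(S)=(1\pm\delta)d|S|$, and all but at
most $\ell h$ vertices of $S$ have $(1\pm\delta)d$ neighbors in $S$.
\item[(b)] If $|S|\ge N_\delta$, fewer than $h$ vertices outside $S$ have no
neighbor in $S$.
\item[(c)] $\alpha(S)\ge|S|/(9\max(c^\delta,d))$.
\end{itemize}
\end{lemma}

\begin{proof}
The first two claims are standard first-moment bounds.

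(a) There are at most $(ec)^s$ sets of size $s\ge N_\delta$. By Chernoff's bound
the edge count fails for a given set with probability
$\exp\{-\Omega(\delta^2c^\delta s)\}$. If the claim about degrees fails, some
$\ell h/2$ vertices of $S$ deviate in the same direction. There are at most
$2^s$ choices for them. Their degree sum is a sum of independent variables in
$[0,2]$ with mean $(1+o(1))\ell^2s/2$, so the deviation has probability
$\exp\{-\Omega(\delta^2\ell^2s)\}$. Both union bounds tend to zero.

(b) It suffices to take $|S|=N_\delta$. The expected number of violations is at
most $e^{2L}(ec^{1-\delta})^{N_\delta}c^{-N_\delta}$, which tends to zero
because $N_\delta=Lc^\delta/\ell^2$.

(c) Put $D=4c^\delta$. The expected number of sets of size $s<N_\delta$ with at
least $Ds$ edges is at most
$[(eN/s)(es/8N_\delta)^D]^s\le(s/2N_\delta)^s$, and the sum over $s$ is $o(1)$.
With (a), every $G[S]$ has mean degree at most $8\max(c^\delta,d)$. Now apply
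Tur\'an's theorem.
\end{proof}

\head{The algorithms}
A node of the search tree is a pair $(I,S)$ of disjoint sets. The vertices of
$I$ are uncovered, those of $S$ are free, and all others are covered. The root
is $(\emptyset,V)$. Branching on $v\in S$ gives the children
$(I\cup\{v\},S\setminus\Gamma_v)$ and $(I,S\setminus\{v\})$, where $\Gamma_v$
consists of $v$ and its neighbors. Thus $I$ is independent and has no neighbor
in $S$. The node \emph{has a solution} if $|I|+\alpha(S)\ge k$. The simplest
example, \emph{greedy backtracking}, fixes a random order of $V$ and calls the
following procedure at the root.

\begin{tabbing}
xxx\=xxx\=\kill
{\bf procedure} search$(I,S)$\\
\>{\bf if} $|I|\ge k$ {\bf then stop};\\
\>{\bf if} $|I|+|S|<k$ {\bf then return};\\
\>let $v$ be the first vertex of $S$;\\
\>search$(I\cup\{v\},S\setminus\Gamma_v)$;\\
\>search$(I,S\setminus\{v\})$
\end{tabbing}

In general, a heuristic selects the branching vertex and the child to be tried
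first. It may use a random seed $\omega$ independent of $G$. Its
\emph{first descent} is the path obtained by following these choices until $S$
is empty. On any path from the root, the first node with $|S|\le Nc^{-a}$ is
called the \emph{$a$-node}. We consider two kinds of heuristics and put no limit
on their computing time.

\smallskip
\emph{Stable heuristics.} A set $U(G,\omega)\subset V$ is \emph{stable} if
\[
\sigma_N=\E\,|U(G+e,\omega)\,\triangle\,U(G,\omega)|=o(N),
\]
where $e$ is a uniformly random pair of vertices. This is a form of average
sensitivity \cite{VY}. It holds for local algorithms, for a bounded number of
rounds of message passing, and for the randomly rounded polynomials of degree
$o(N)$ considered in \cite{HS}. A first descent is stable if, for every
$a\in(0,1)$, the set $I\cup S$ at its $a$-node is stable.

For example, suppose that the steps of a descent carry increasing real times,
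and that an added edge changes the time or the mark of only $D$ vertices. Then
$I\cup S$ at the $a$-node changes in at most $2D+\Delta+2$ vertices, where
$\Delta$ is the maximum degree. In the greedy descent with independent uniform
times, changes of $I$ spread only along paths with increasing times. The
expected number of such paths from a given vertex is at most $e^c$, so this
descent is stable.

\smallskip
\emph{Myopic heuristics.} Let $\mathcal F_S$ be generated by $\omega$, the
degrees of all vertices, and all edges with an end outside $S$. It determines
the degrees in $G[S]$, and it grows as $S$ shrinks. A heuristic is \emph{myopic}
if its decision at $(I,S)$ depends only on $\mathcal F_S$ and on the path from
the root. This is what we mean by a degree-guided rule. It includes the greedy
rule, the rule of \cite{WH}, selection by minimum or maximum degree, and leaf
removal; compare \cite{Wg}.

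\smallskip
\emph{Refutations and bounds.} Write $[S,j]$ for the statement $\alpha(S)\le j$.
A \emph{bound} is a function $\B(S)\ge\alpha(S)$, which may depend on $G$ and
$c$. A \emph{refutation} of the node $(I,S)$ is a derivation of $[S,k-|I|-1]$ by
the following rules.
\begin{itemize}
\item Branching: infer $[S,j]$ from $[S\setminus\{v\},j]$ and
$[S\setminus\Gamma_v,j-1]$, for any $v\in S$.
\item Splitting: infer $[S_1\cup S_2,j]$ from $[S_1,j_1]$ and $[S_2,j_2]$ if
$j_1+j_2\le j$.
\item Bounding: infer $[S,j]$ if $\B(S)\le j$.
\end{itemize}
Rules of this type were introduced in \cite{Ch}. Splitting includes
decomposition into components and leaf removal. The size of a derivation is the
number of \emph{distinct} statements in it, so a cached subproblem is charged
only once.

We call $\B$ \emph{coarse} if, for every $\delta>0$ and large $c$, w.h.p.\
$\B(S)>2h$ for all $S$ with $|S|\ge N_\delta$. A coarse bound may be exact on
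all sets of size $Nc^{-1+o_c(1)}$.

The Lov\'asz function $\vartheta(G[S])$ is coarse. Recall that it is the maximum
of $\sum_{v,w}X_{vw}/\operatorname{tr}X$ over nonzero positive semidefinite
matrices $X$ vanishing on the edges \cite{Lo}. W.h.p.\ only $o(N)$ vertices lie
on triangles. By Lemma~\ref{typ}(a), $G[S]$ then has a triangle-free induced
subgraph with $n\ge|S|/2$ vertices and maximum degree at most $D=2d$. If $A$ is
its adjacency matrix, the matrix
\[
X=(\mathrm{Id}-A/\sqrt D)^2+(2/\sqrt D)\,\mathbf 1\mathbf 1^{\top}
\]
vanishes on the edges and gives
$\vartheta\ge n/(1+\sqrt D)\ge c^{\delta/2}/(5p)>2h$. The trivial bound $|S|$,
the matching and clique-cover bounds and the standard linear relaxation are all
at least $\vartheta$. They are therefore coarse too.

\smallskip
By a \emph{backtracking algorithm} we mean one with the following property of
depth-first search. If a node of its first descent has no solution, the
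algorithm does not halt before it has refuted that node or one of its ancestors.
Its time $T$ is at least the size of this refutation. The choices made inside
the refutation are unrestricted. For greedy backtracking, $T$ counts all visited
nodes.

\begin{theorem}\label{main}
Let $1<\beta\le2$ and $\eps>0$, and let $\B$ be coarse. For large $c$ and
$k=\beta h$ the following hold.
\begin{itemize}
\item[(i)] Every backtracking algorithm with bound $\B$ whose first descent is
stable or myopic satisfies, w.h.p.,
$T\ge\exp\{[\frac12(\beta-1)^2-\eps]L\}$.
\item[(ii)] Greedy backtracking satisfies, w.h.p.,
$T\le\exp\{[\frac12(\beta-1)^2+\eps]L\}$.
\end{itemize}
The required value of $c$ does not depend on the heuristic.
\end{theorem}

We first find the point at which the descent loses all solutions. Then we
estimate the cost of backtracking from there.

\head{The first descent of a stable heuristic}
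The greedy descent provides the benchmark. The idea of following it by
exhaustive search is well known; see for instance \cite{GKW}.

\begin{lemma}\label{greedy}
Let $0<a<1$. W.h.p.\ the $a$-node of the greedy descent satisfies
$|I|\ge(a-o_c(1))h$ and $|I|+\alpha(S)\ge(2-a-o_c(1))h$. For $0\le a<1$, the
complete subtree below it has expected size at most
$\exp\{[\frac12(1-a)^2+o_c(1)]L\}$.
\end{lemma}

\begin{proof}
Give each vertex independent Bernoulli$(p)$ bits. Use the $i$th bit for its
adjacency to the $i$th uncovered vertex, if it is still free at that time. After
$r$ steps at least $\mathrm{Bin}(N,(1-p)^r)-r$ vertices are free. For
$r=(a-\delta)h$, with $\delta>0$ fixed and $c$ large, this exceeds $Nc^{-a}$
w.h.p. That proves the bound on $|I|$.

At the $a$-node no pair inside $S$ has been examined, so $G[S]$ is a random
graph with edge probability $p$. By the degree bound, $|S|\ge Nc^{-a}/2$ w.h.p.
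Frieze's theorem gives $\alpha(S)\ge(2-2a-o_c(1))h$.

A node of the subtree is determined by its depth and an independent subset of
$S$. By (\ref{count}), the expected number of such subsets of size $th$ is at
most $\exp\{[t(1-a)-t^2/2+o_c(1)]L\}$, uniformly in $t$. The maximum is at
$t=1-a$.
\end{proof}

No stable rule does better, whether or not it arises from a descent.

\begin{theorem}\label{stable}
Let $0<a<1$ and $b>2-a$. For large $c$, every stable set $U=U(G,\omega)$
satisfies
\[
\Pp\big(|U|\le Nc^{-a}\ \text{and}\ \alpha(U)\ge bh\big)\to0 .
\]
\end{theorem}

When $U$ is itself independent, letting $a\uparrow1$ recovers the
half-optimality results of \cite{RV,We,HS}. In general the independent set is a
tiny part of $U$, and it need not depend stably on $G$. We prove two opposing
facts. First, the independent sets of size $bh$ in any such $U$ concentrate on a
bounded number of sparse sets (Lemma~\ref{rigid}). Second, any rule that selects
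an independent set of size $bh$ must leave such a sparse set when $G$ is
slightly perturbed (Lemma~\ref{chaos}).

Let $\mu$ be a distribution of a random set $J$ of size $bh$. Put
\[
m_v=\mu(v\in J),\qquad m_{vw}=\mu(v,w\in J),\qquad y_v=\log(1/m_v).
\]
Let $\nu$ be the measure on $V$ with masses $m_v/h$, so that $\nu(V)=b$. We call
$\mu$ \emph{pure} if $\sum_{v\ne w}|m_{vw}-m_vm_w|\le N^2/c^2$. The next lemma
compares the number of non-edges certified by many samples from $\mu$ with the
length of a description of these samples.

\begin{lemma}\label{sample}
Let $0<b\le2$, $0<\eps<1$ and $g=2\log(12/\eps)$. For large $c$, w.h.p., every
pure $\mu$ on independent sets of size $bh$, every $A\subset V$ and every
$\kappa\in[0,\ell]$ satisfy
\begin{equation}\label{master}
\tfrac12\,\nu^{\otimes2}\{(v,w)\in A^2:y_v+y_w\ge\kappa+g\}
\le\int_{A\cap\{y\le\kappa\}}\frac y\ell\,d\nu+\nu(A\cap\{y>\kappa\})+\eps .
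\end{equation}
\end{lemma}

\begin{proof}
Consider a set $P$ and a function $f$ that equals $1/c$ outside $P$ and takes
values in $\{e^{-i}:i=0,\dots,\lfloor\ell\rfloor\}$ on $P$. For sets
$J_1,\dots,J_K\subset V$ define the weight
\[
\pi=c^{-2|P|}\prod_{i=1}^K\Big(e^{-\sum_vf(v)}\prod_{v\in J_i}f(v)\Big).
\]
For each $K$ these weights sum to at most $(1+(\ell+1)c^{-2})^N\le e^{N/c}$. Let
$Q$ be the number of pairs contained in at least one $J_i$. All the $J_i$ are
independent with probability at most $e^{-pQ}$. By Markov's inequality, w.h.p.\
$\pi e^{pQ}\le e^{2N/c}$ for all $P$, $f$, $K\le N$ and all independent sets
$J_i$. That is,
\begin{equation}\label{code}
pQ\le\frac{2N}c+2\ell|P|+K\sum_vf(v)+\sum_i\sum_{v\in J_i}\log\frac1{f(v)} .
\end{equation}

Take $P=\{y\le\kappa\}$, $f=e^{-\lfloor y\rfloor}$ on $P$, and
$K=\lceil e^{\kappa+g/2}\rceil$. Then $|P|\le2he^\kappa$ and
$\sum_vf(v)=O(h)$. Let the $J_i$ be i.i.d.\ samples from $\mu$, intersected with
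$A$. Average (\ref{code}) over the samples and divide by $KL$. The first three
terms on the right give at most $4e^{-g/2}+o_c(1)$. The last gives at most the
first two terms on the right of (\ref{master}).

If $v\ne w$ lie in $A$ and $y_v+y_w\ge\kappa+g$, then $Km_vm_w\le2e^{-g/2}$.
This pair is counted in $Q$ with probability
\[
1-(1-m_{vw})^K\ge Km_vm_w(1-e^{-g/2})-K|m_{vw}-m_vm_w| .
\]
By purity, $p\,\E Q/(KL)$ is at least the left side of (\ref{master}) minus
$2e^{-g/2}+\ell^{-2}+o(1)$. Finally, $6e^{-g/2}=\eps/2$.
\end{proof}

\begin{lemma}\label{rigid}
Let $0<a<1$, $2-a<b\le2$ and $\zeta>0$. For large $c$ there is $\rho>0$,
independent of $N$, such that the following holds w.h.p. For every $U$ with
$|U|\le Nc^{-a}$ and every distribution $\mu$ on independent subsets of $U$ of
size $bh$, some set $P$ satisfies
\[
e(P)\le\zeta L,\qquad \mu(|J\setminus P|\le\zeta h)\ge\rho .
\]
\end{lemma}

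\begin{proof}
\emph{Step 1: reduction to pure measures.} We use the pinning argument of
\cite{Mo,RT}. Let $X_v$ indicate $v\in J$, and let $v,v_1,v_2,\dots$ be
independent uniform vertices. By the chain rule, the conditional mutual
informations of $X_v$ and $X_{v_{r+1}}$ given $X_{v_1},\dots,X_{v_r}$ sum over
$r$ to at most $\log2$. Put $r_0=\lceil4c^4\rceil$. By Pinsker's and Jensen's
inequalities, there are fewer than $r_0$ vertices such that, given their
indicators, the absolute covariance averaged over pairs has mean at most
$1/(2c^2)$. So the conditional measure is pure with probability at least $1/2$.
One such outcome has probability at least $2^{-r_0}$. It therefore suffices to
prove the lemma for pure $\mu$, with $\rho=1/2$.

\smallskip
\emph{Step 2: little mass lies on marginals that are a power of $c$.} We claim
that for every $\eps>0$ there is $\eps_1>0$ such that, for large $c$, inequality
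(\ref{master}) with $\eps_1$ implies
\begin{equation}\label{tail}
\nu\{y>\eps\ell\}\le\eps .
\end{equation}
Otherwise there are counterexamples with $\eps_1\to0$ and $g/\ell\to0$. Along a
subsequence, the images of $\nu$ under $u=\min(y/\ell,1)$ converge weakly to a
measure $\lambda$ of mass $b$ with $\lambda([\eps,1])\ge\eps$. It is supported
on $[0,1-a]$, because
\[
\nu\{y>(1-a)\ell\}\le|U|c^{a-1}/h\le1/\ell .
\]
Let $t\in(0,1)$ not be an atom of $\lambda$. Take $\kappa=t\ell$ in
(\ref{master}), first with $A=V$ and then with $A=\{y\le\kappa\}$. In the limit,
\begin{align}
\tfrac12\lambda^{\otimes2}\{u+u'>t\}
&\le\int_{[0,t]}u\,d\lambda+\lambda((t,1]),\label{lim1}\\
\tfrac12\int_{[0,t]}\lambda((t-u,t])\,d\lambda(u)
&\le\int_{[0,t]}u\,d\lambda .\label{lim2}
\end{align}
By Fatou's lemma and approximation from the right, (\ref{lim2}) holds for all
$t\in(0,1)$.

Put $s=\lambda(\{0\})$, so $s<b$. Letting $t\downarrow0$ in (\ref{lim1}) gives
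$(b^2-s^2)/2\le b-s$, and hence
\begin{equation}\label{plus}
b+s\le2 .
\end{equation}
Next let $M(t)=\lambda((0,t])$, and suppose that $M(1-a)>\gamma(1-a)$ for some
$\gamma>2$. The upper semicontinuous function $M(t)-\gamma t$ has a positive
maximum on $[0,1-a]$. At a maximizer $t$ we have $\int_{[0,t]}u\,d\lambda>0$,
and $\lambda((t-u,t])\ge\gamma u$ for $0\le u\le t$. This contradicts
(\ref{lim2}). Therefore
\begin{equation}\label{minus}
b-s=M(1-a)\le2(1-a).
\end{equation}
The sum of (\ref{plus}) and (\ref{minus}) gives $b\le2-a$. This contradiction
proves (\ref{tail}).

\smallskip
\emph{Step 3: most mass lies on marginals of constant order.} Note that $b>1$.
Choose $\eps$ with $26\eps<(b-1)^3$ and $18\eps\le\zeta(b-1)$, let $g$ be as in
Lemma~\ref{sample}, and write $H(\kappa)=\nu\{y>\kappa\}$. By (\ref{tail}), the
integral in (\ref{master}) is at most $3\eps$. Thus
\begin{equation}\label{fine}
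\tfrac12\nu^{\otimes2}\{y_v+y_w\ge\kappa+g\}\le H(\kappa)+4\eps
\qquad(0\le\kappa\le\ell).
\end{equation}
The pairs with $\max(y_v,y_w)>\kappa+g$ contribute
$H(\kappa+g)[b-H(\kappa+g)/2]$ to the left side. So $H(\kappa)\le b-1$ implies
\[
H(\kappa+g)\le\theta\,[H(\kappa)+4\eps],\qquad\theta=2/(b+1)<1 .
\]
Let $\kappa_1\ge0$ be minimal with $H(\kappa_1)\le b-1$. By (\ref{tail}),
$\kappa_1\le\eps\ell$. Fix $n$ with $\theta^n\le\eps$. For large $c$ we may
iterate $n$ times, which gives $H(\kappa_1+ng)\le9\eps/(b-1)$.

Suppose that $\kappa_1\ge(n+1)g$. Then $\nu\{y\ge\kappa_1\}\ge b-1$ by
minimality, and all pairs from this set are counted in (\ref{fine}) at
$\kappa=\kappa_1+ng$. This gives $(b-1)^2/2\le13\eps/(b-1)$, contrary to the
choice of $\eps$. Hence $H(y_*)\le\zeta/2$ for the constant $y_*=(2n+1)g$.

Put $P=\{y\le y_*\}$. Then $|P|\le Ch$, where $C=2e^{y_*}$ does not depend on
$c$. Markov's inequality gives $\mu(|J\setminus P|\le\zeta h)\ge1/2$.

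\smallskip
\emph{Step 4: $P$ is sparse.} Choose $\eps_2>0$ with
$(e\eps_2/\zeta)^\zeta\le e^{-C-2}$, and $K$ with
$C^2(1-e^{-2y_*})^K\le\eps_2$. Take $K$ samples from $\mu$. The expected number
of pairs in $P$ contained in none of them is at most
\[
\tfrac12\eps_2h^2+KN^2/c^2\le\eps_2h^2
\]
for large $c$. So there are $K$ independent subsets of $P$ that leave at most
$\eps_2h^2$ pairs over. All edges of $G[P]$ are among these pairs.

By (\ref{count}), there are at most $e^{(C+1)L}$ ways to choose a set of size at
most $Ch$ together with $K$ subsets. A given family of at most $\eps_2h^2$ pairs
contains $\zeta L$ or more edges with probability at most
$(e\eps_2/\zeta)^{\zeta L}\le e^{-(C+2)L}$. By the union bound, w.h.p.\
$e(P)\le\zeta L$ for every $P$ arising in this way.
\end{proof}

An \emph{$\eta$-resampling} of $G$ redraws each pair independently with
probability $\eta$. Let $J(\cdot)$ be any map that assigns to some of the graphs
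on $V$ an independent set of size $bh$. Call two graphs \emph{$\zeta$-linked} if
$J$ is defined on both, and some set $P$ spans at most $2\zeta L$ edges in each
graph and contains all but at most $2\zeta h$ vertices of each assigned set.

\begin{lemma}\label{chaos}
Let $1<b\le2$, let $\zeta>0$ be small enough in terms of $b$, and let $c$ be
large. If $G'$ is an $\eta$-resampling of $G$ and $N\eta\to\infty$, then the
probability that $G$ and $G'$ are $\zeta$-linked tends to zero, uniformly in the
map $J$.
\end{lemma}

\begin{proof}
We adapt the growing union of Wein \cite{We} and use the positive correlation of
reversible chains observed by Huang and Sellke \cite{HS}. Put $\gamma=(b-1)/3$.
Take $\zeta\le\gamma/4$ so small that $z=2\zeta$ satisfies
$z+z\log(1/z)\le\gamma^2/3$. Set
\[
K=\lceil6/\gamma^2\rceil,\qquad C=2+K\gamma,\qquad
r=2\lceil3(C+2)\rceil,\qquad n=r\lceil1/\eta\rceil=o(N).
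\]
Let $G_0,\dots,G_n$ be the stationary chain of successive $\eta$-resamplings. We
bound the probability that all consecutive graphs are linked.

On this event, build a set $W$, starting from $W=J(G_0)$ and maintaining
$|J(G_t)\setminus W|\le(\gamma+2\zeta)h$. Let $P$ link $G_t$ and $G_{t+1}$. Then
\[
|P\cap W|\ge(b-\gamma-4\zeta)h\ge(1+\gamma)h .
\]
As long as $|P\setminus W|\ge\gamma h$, make the following \emph{move}. Choose
$A\subset P\cap W$ of size $(1+\gamma)h$ and $B\subset P\setminus W$ of size
$\gamma h$, and add $B$ to $W$. There are at most $zL$ edges of $G_t$ between
$A$ and $B$. When no move is left, the maintained inequality holds at time
$t+1$.

The initial set and the triples $(t,A,B)$ of $K$ moves can be chosen in at most
$\exp\{[2+K\gamma+o_c(1)]L\}$ ways, since each $A$ lies in a known set of size
at most $Ch$. Different moves involve disjoint sets of pairs, and different
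pairs evolve independently. Markov's inequality for $z^{\#\text{edges}}$ bounds
the probability of the edge condition of one move by
\[
z^{-zL}e^{-(1-z)\gamma(1+\gamma)L}\le e^{-(\gamma+2\gamma^2/3)L}.
\]
So $K$ moves are possible with probability at most $e^{-L}$.

If fewer than $K$ moves occur, the final set $W$ has size at most $Ch$, and it
contains an independent set of size $h$ of every $G_t$. Fix any $W$ of size at
most $Ch$. Given the chain up to time $t$, the pairs are edges at time
$t+\lceil1/\eta\rceil$ independently, each with probability at least $p/2$. Thus
$W$ contains an independent set of size $h$ at that time with conditional
probability at most $2^{Ch}\exp\{-\frac p2\binom h2\}\le e^{-L/5}$. Using $r$
such times and summing over $W$ gives at most $e^{(C+1)L-rL/5}\le e^{-L}$.

Hence all consecutive graphs are linked with probability at most $2e^{-L}$. Let
$\mathcal K$ be the transition kernel multiplied by the indicator of being
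linked. It is self-adjoint with respect to the law of $G$. Since $n$ is even,
the spectral theorem and Jensen's inequality give
\[
\Pp(G,G'\text{ are linked})^n=\langle1,\mathcal K1\rangle^n
\le\langle1,\mathcal K^n1\rangle\le2e^{-L}.
\]
The claim follows because $L/n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
We may assume $b\le2$. Choose $a'<a$ and $\zeta$ as in Lemma~\ref{chaos} such
that $b-\zeta>2-a'$. For fixed $\omega$, let $J(G)$ be the lexicographically
first independent subset of $U(G,\omega)$ of size $bh$. It is defined when such
a set exists and $|U|\le Nc^{-a}$. We must show that this has probability
$o(1)$.

Put $\eta=[N(1+\sigma_N)]^{-1/2}$. Then $N\eta\to\infty$, $\eta\to0$ and
$\eta\sigma_N\to0$. Let $G_1,G_2$ be conditionally independent
$\eta$-resamplings of $G_0=G$, and put $U_i=U(G_i,\omega)$. Resample the pairs
one at a time. Every intermediate graph has the law of $G$, and a given pair
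changes with probability $2\eta p(1-p)$, independently of the others. Therefore
\[
\E|U_i\triangle U_0|\le2\eta p\tbinom N2\sigma_N=o(N).
\]
Let $E_i$ be the event that $J(G_i)$ is defined and that
$|U_i\triangle U_0|$ plus the number of changed pairs is at most $\zeta h$. Then
$\Pp(J(G)\text{ is defined})\le\Pp(E_1)+o(1)$.

On $E_i$ we have $|U_0|\le Nc^{-a'}$. We can also delete $\zeta h$ vertices from
$J(G_i)$, by a fixed rule, to obtain a set $J_i'\subset U_0$ that is independent
in $G_0$. Put $q=\Pp(E_1\mid G_0,\omega)$. Suppose that $q>0$ and that $G_0$
satisfies the conclusion of Lemma~\ref{rigid} for $a'$, $b-\zeta$ and $\zeta$.
Apply it to the conditional law of $J_1'$ given $E_1$, $G_0$ and $\omega$, and
let $P$ be the resulting set.

With conditional probability at least $\rho^2q^2$, both $E_i$ hold and both
$J_i'$ have at most $\zeta h$ vertices outside $P$. In that case $P$ links $G_1$
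and $G_2$. But $G_2$ is distributed as a $(2\eta-\eta^2)$-resampling of $G_1$.
Lemma~\ref{chaos}, applied for each $\omega$, gives $\rho^2\,\E q^2=o(1)$. Since
$\rho$ does not depend on $N$, we conclude that $\Pp(E_1)=\E q\to0$.
\end{proof}

\head{The first descent of a myopic heuristic, and restarts}
A myopic rule need not be stable, so it requires a separate argument. This one
gives more. A \emph{myopic tree} is grown from the root by deciding at each node
$(I,S)$, from $\mathcal F_S$ and the path, on which vertex to branch and which
of the two children, if any, to create. Branches that contain solutions may be
discarded. A myopic first descent is such a tree with at most $N+1$ nodes.

\begin{theorem}\label{myopic}
Let $1<\beta\le2$, $0<a<1$ and $0<\eps<1$. For large $c$ there is an event
$\mathcal G$, depending only on $G$ and holding w.h.p., such that every myopic
tree, with its random number $T$ of nodes, satisfies
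\[
\Pp(\mathcal G,\ \text{some $a$-node has a solution})
\le\E T\cdot\exp\Big\{-\Big[\frac{(\beta-1)^2-(1-a)^2}2-\eps\Big]L\Big\}.
\]
On $\mathcal G$, every path that reaches $|I|\ge\beta h$ passes through an
$a$-node.
\end{theorem}

Take $a$ close to $1$ and add the bound over several trees on the same graph. A
prescribed sequence of myopic searches that finds a cover with probability
bounded away from zero must then have expected total size at least
$\exp\{[\frac12(\beta-1)^2-o_c(1)]L\}$. Lemma~\ref{greedy} shows that this is
sharp. Restarts were found to give an exponential gain at fixed $c$ for the
algorithm of \cite{WH}, see \cite{MZ}. For myopic searches they cannot improve
the leading order in Theorem~\ref{main}.

\begin{proof}
Fix $0<\xi<\min(\eps/4,\beta-a)$ and $\delta=\min(\xi/20,(1-a)/2)$. Let
$\mathcal G$ be the event of Lemma~\ref{typ}. The last claim follows from
Lemma~\ref{typ}(b).

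Call an $a$-node $(I,S)$ \emph{regular} if $|I|<h$, $|S|\ge Nc^{-a}/2$, the
degrees in $G[S]$ are at most $\log N$, and $S$ satisfies
Lemma~\ref{typ}(a). On $\mathcal G$ all $a$-nodes are regular. Distinct
$a$-nodes have distinct sets $I$, so by (\ref{count}) a tree has at most
$e^{2L}$ regular ones. For a regular node put $d=p|S|$, call $v\in S$
\emph{typical} if its degree in $S$ is $(1\pm\delta)d$, and define
\[
w(A)=\frac1{dh}\sum_{v\in A\cap S}\deg_S(v),\qquad A\subset I\cup S .
\]
Call the node \emph{lucky} if some $A$ of size $\beta h$ has
$w(A)\le\beta-a-\xi$. The event that a given path ending at $(I,S)$ belongs to
the tree and ends in a regular node, or in a lucky one, is
$\mathcal F_S$-measurable.

We need two facts about a uniform pairing of $D$ half-edges. Let $X,Y$ be
disjoint sets of $x$ and $y$ half-edges. Exposing the partners of $X$ one at a
time gives
\begin{equation}\label{pair}
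\Pp(\text{no pair inside }X)\le e^{-x(x-1)/2D},\qquad
\Pp(\text{no $X$--$Y$ pair})\ge\Big(1-\frac y{D-2x}\Big)^x,
\end{equation}
the second for $2x+y<D$.

\smallskip
\emph{Lucky nodes are rare.} For this step use the multigraph with independent
Poisson numbers of edges, of mean $p/(1-p)$ for each pair and half of that for
each loop. It is simple with probability bounded away from zero, and it then has
the law of $G$. Let the tree stop on data that no simple graph produces. Given
$\mathcal F_S$, the multigraph on $S$ is a uniform pairing with the known
degrees.

Let $Z$ count the pairs of disjoint sets $A,B\subset V$ of sizes $\beta h$ and
$Kh$ with no edge between them, where $K=14/\xi$. By (\ref{count}),
\[
\E Z\le\exp\{[\beta+K(1-\beta)+o_c(1)]L\}.
\]
At a lucky node fix a witness $A$. There are at least
$\exp\{[K(1-a)-o_c(1)]L\}$ sets $B$ of $Kh$ typical vertices in $S\setminus A$.
Apply (\ref{pair}) with $x=w(A)dh$, $y\le(1+\delta)Kdh$ and
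$D\ge(1-\delta)d|S|$. Both $x/D$ and $y/D$ are $o_c(1)$. So each $B$ has no edge
to $A$ with conditional probability at least
$\exp\{-[K(\beta-a-\xi+5\delta)+o_c(1)]L\}$. At a lucky node, therefore,
\[
\E[Z\mid\mathcal F_S]\ge\exp\{K(1-\beta+\xi/2)L\}.
\]
Summing over paths and using the bound $e^{2L}$ on the number of regular nodes,
\[
\E\,\#\{\text{lucky nodes}\}\le e^{2L}\,\E Z\cdot e^{-K(1-\beta+\xi/2)L}
\le e^{-2L}.
\]
For the simple graph $G$, a lucky node thus exists with probability at most
$e^{-L}$.

\smallskip
\emph{Other nodes rarely have a solution.} Given $\mathcal F_S$, the graph
$G[S]$ is uniform among the simple graphs with its degrees. A pairing with
maximum degree $\Delta=o(D^{1/4})$ is simple with probability
$e^{-O(\Delta^2)}$ \cite{MK}. At a regular node, the first bound in (\ref{pair})
therefore holds for $G[S]$ up to a factor $e^{o(N)}$.

Suppose the node is regular and not lucky. Consider the sets $J$ of size
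$\beta h$ with $I\subset J\subset I\cup S$ that contain exactly $th$ typical
vertices. There are at most $\exp\{[t(1-a)+o_c(1)]L\}$ of them, since the
remaining vertices of $J\cap S$ can be chosen in at most $(e\ell/2)^{2h}$ ways.
Each has $w(J)\ge t_*-\xi$, where $t_*=\max(t,\beta-a)$. By (\ref{pair}), it is
independent with probability at most
\[
\exp\Big\{-\frac{w(J)^2L}{2(1+\delta)}+o(N)\Big\}
\le\exp\{-[t_*^2/2-2\xi-2\delta]L+o(N)\}.
\]
The function $t_*(1-a)-t_*^2/2$ is decreasing for $t_*\ge\beta-a>1-a$. Its value
at $\beta-a$ is $-\Lambda$, where $\Lambda=[(\beta-1)^2-(1-a)^2]/2$. So the node
has a solution with conditional probability at most $e^{-(\Lambda-3\xi)L}$.

Summing over paths, the probability in the theorem is at most
$e^{-L}+\E T\,e^{-(\Lambda-3\xi)L}$. This suffices because $T\ge1$ and
$\Lambda\le1/2$.
\end{proof}

\head{The time spent in backtracking}
The set of free vertices left by a heuristic may depend on $G$ in a complicated
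way. We therefore bound the size of refutations for all vertex sets
simultaneously. The method is bottleneck counting along paths in the derivation,
as in \cite{At}.

\begin{lemma}\label{refute}
Let $\B$ be coarse and $0<\delta<1/10$. For large $c$ the following holds w.h.p.
Whenever $S\ne\emptyset$, $j\le2h$ and $|S|\ge c^rj$ with $r\ge0$, every
derivation of $[S,j]$ has size at least $\exp\{(r^2/2-3\delta)L\}$.
\end{lemma}

\begin{proof}
Fix a derivation, with one justification for each statement. All its statements
are true, and $j$ does not increase from a conclusion to its premises. For a
statement $[S,j]$ with $S\ne\emptyset$ put $R=|S|/j$ and $d=p|S|$. Call it
\emph{active} if $R>c^{2\delta}$. By Lemma~\ref{typ}(c), an active statement has
\begin{equation}\label{active}
d\ge R/9>c^\delta .
\end{equation}
So $|S|>N_\delta$, and the statement was not obtained by bounding. If the final
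statement is not active, the lemma is trivial.

Otherwise we walk from the final statement to premises until an inactive
statement is reached. At a splitting, go to a fixed nonempty premise with the
largest ratio. This does not decrease $R$. At a branching on $v$ with
$\deg_S(v)>(1+3\delta)d$, go to $[S\setminus\{v\},j]$ and call the step
\emph{forced}. At every other branching both premises are allowed.

Divide a walk into $O(\ell/\delta)$ stretches, in each of which $|S|$ varies by
a factor of at most $1+\delta$. A vertex removed in a forced step is exceptional
in Lemma~\ref{typ}(a) for the first set of its stretch. So there are
$O(\ell^2h/\delta)$ forced steps. Define
\[
z=\log R+\frac2{N_\delta}\,\#\{\text{forced steps so far}\},\qquad
F(z)=\frac{(1-5\delta)z^2}{2p}.
\]
For large $c$ we have $\log R\le z\le\log R+1$. Splittings and forced steps do
not decrease $z$.

Consider a branching that is not forced. Covering $v$ lowers $z$ by at most
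$2/|S|$, and hence lowers $F$ by at most $2z/d$. Uncovering $v$ removes at most
$1+(1+3\delta)d$ vertices. It lowers $z$ by at most $(1+4\delta)p$, and hence
lowers $F$ by at most $(1-\delta)z$. By (\ref{active}), $d\ge e^{z-1}/9$, while
$z\ge2\delta\ell$. For large $c$, therefore,
\[
e^{-2z/d}+e^{-(1-\delta)z}\ge1-18ez\,e^{-z}+e^{-(1-\delta)z}\ge1 .
\]
Thus the sum of $e^{F}$ over the allowed continuations of a walk is at least its
current value. At the end of a walk, $0\le z\le2\delta\ell+1$. So the number of
walks is at least $\exp\{F(r\ell)-F(2\delta\ell+1)\}$.

A walk is determined by its last active statement $[S,j]$, the set of vertices
uncovered before that statement, and its last step. These uncovered vertices lie
outside $S$ and have no neighbor in $S$. By Lemma~\ref{typ}(b), at most
$2^{h+1}$ walks share a last active statement. The size of the derivation is
thus at least
\[
2^{-h-1}\exp\{F(r\ell)-F(2\delta\ell+1)\}\ge\exp\{(r^2/2-3\delta)L\},
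\]
where we used $r\le1+o_c(1)$, which follows from (\ref{active}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Take $\delta>0$ small and $a=2-\beta+\delta$. By Lemma~\ref{typ}, w.h.p.\
the $a$-node of the first descent has $|S|\ge Nc^{-a}/2$ and
$|I\cup S|\le Nc^{-a+\delta/2}$. W.h.p.\ it has no solution. For a stable
descent this is Theorem~\ref{stable}, applied with $a-\delta/2$ and $b=\beta$.
For a myopic descent it follows from Theorem~\ref{myopic}, since the descent has
at most $N+1$ nodes and $1-a<\beta-1$.

The algorithm must therefore derive a statement $[S',j]$ with $S'\supset S$ and
$j\le2h$. Its ratio is at least $c^{1-a}/(4\ell)\ge c^{\beta-1-2\delta}$.
Lemma~\ref{refute} gives
\[
T\ge\exp\{[\tfrac12(\beta-1-2\delta)^2-3\delta]L\}.
\]

(ii) For $\beta<2$ take $a=2-\beta-\delta>0$. By Lemma~\ref{greedy}, w.h.p.\ the
greedy $a$-node has a solution. The algorithm reaches it in at most $N$ steps
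and halts inside its subtree. The same lemma and Markov's inequality bound the
size of this subtree. For $\beta=2$ take $a=0$, which bounds the whole tree.
\end{proof}

\head{Conclusion and outlook}
Write the typical time as $e^{N\tau}$, and let $1-x=\beta\log c/c$. Among
backtracking algorithms with a stable or myopic first descent and a coarse
bound, the best exponent is
\[
\tau=\Big[\frac{(\beta-1)^2}2+o_c(1)\Big]\frac{\log^2c}{c},
\qquad1<\beta\le2 .
\]
For $\beta<1$ and large $c$, Lemma~\ref{greedy} shows that the greedy descent
succeeds without backtracking. The proof of Theorem~\ref{main} gives (i) for
every $k\in[\beta h,2h]$ and (ii) for every $k\le\beta h$. The coefficient at
the transition itself is therefore $1/2$.

The scenario of \cite{WH} thus holds for the whole class. No such heuristic can
keep the subproblem solvable after its connectivity has fallen below
$c^{\beta-1-o_c(1)}$. From there, no branching rule or coarse bound is faster,
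to leading order, than listing independent sets. For comparison, the annealed
formula of \cite{WH} for their own algorithm has the coefficient $\beta^2/8$ in
this limit. Better heuristics lower it to $(\beta-1)^2/2$ and no further, and
the two values agree at the transition.

The results concern the leading order in $c$, and they leave room for
exponential gains at any fixed connectivity. Two extensions remain open.

(i) Restarts are covered only for myopic searches. For general local heuristics
one would need a version of Theorem~\ref{stable} with the sharp exponential
probability.

(ii) Our refutation rules do not include vertex folding, clause learning, or
Chv\'atal's monotone rule, which deduces a statement from one about a larger
set. Theorems~\ref{stable} and~\ref{myopic} do not depend on these rules. An
extension of Lemma~\ref{refute} to a stronger system would therefore extend
Theorem~\ref{main} to it.

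\end{document}
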